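# Cross-Entropy Loss Functions with Bounded Scores: Exact $\mathcal H$-Consistency Bounds and Error Floors

Claude

*Autonomous unpublished manuscript*

## Abstract

Comp-sum losses form a family, indexed by $\tau\ge0$, that contains cross-entropy, generalized cross-entropy and the mean absolute error. Mao, Mohri and Zhong proved $\mathcal H$-consistency bounds for them when the hypothesis set is complete, that is, when its scores fill the real line. What remains true when the scores are bounded? We determine the optimal bound for every $\tau$, every number of classes $n$ and every score range $[-\Lambda,\Lambda]$. Completeness is the case $\Lambda=\infty$.

For $n\ge3$ and finite $\Lambda$, the optimal bound can have an *error floor*. For every $\tau\le2$, the worst zero-one regret of an exact pointwise minimizer of the surrogate is $(n-2)/(n-2+2e^{2\Lambda})$. This corrects a published extension of the bounds to bounded hypothesis sets. We compute the floor for larger $\tau$ and find the threshold at which it disappears. For $\tau<2$, we also characterize the compact convex permutation-invariant score sets that have no floor. For cross-entropy on $\ell_d$-balls, $2\le d<\infty$, we prove a bound that does not depend on $n$.

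## 1. Introduction

Classifiers are usually trained with cross-entropy and judged by their zero-one error. Their scores are often bounded, because the weights are constrained or the outputs are clipped. How small must the zero-one error of such a classifier be when its cross-entropy is nearly optimal?

Questions of this kind are addressed by the *$\mathcal H$-consistency bounds* of Awasthi et al. (2022a,b), which compare the two estimation errors within a hypothesis set $\mathcal H$. Mao, Mohri and Zhong (2023a, Theorem 3.1) proved such bounds for all comp-sum losses, and showed that they are tight for $\tau\le1$. Their theorem requires $\mathcal H$ to be complete, and they named the removal of this assumption as a next step. The assumption matters for learning bounds too, since cross-entropy is unbounded on a complete symmetric set.

Two works treat bounded multi-class scores. Zheng et al. (2023) give a bound for cross-entropy under a restriction on the distribution. Mao et al. (2023b) state distribution-free bounds that tend to zero with the surrogate error. We will see that no such bound can hold for cross-entropy when $n\ge3$.

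This paper gives the optimal distribution-free bound for all comp-sum losses and all score ranges. The main step is to show that the worst hypothesis uses only the two extreme scores. For $\tau\le3/2$, we show further that it gives the top score to exactly two labels, which yields a closed form.

The bound exhibits an error floor that is absent both for complete sets and in binary classification. Two unequally likely labels can both be pushed to the top of the score range, where the loss no longer separates them. We compute this floor exactly. We then show that it comes from the edges of the cube $[-\Lambda,\Lambda]^n$, and that bounded score sets with a smooth boundary avoid it.

Section 2 fixes notation. Section 3 states the bounds and their tightness. Section 4 compares the floors of different losses, and Section 5 treats general convex score sets. Related work is discussed in Appendix A, and the proofs are in Appendices B–E.

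## 2. Preliminaries

Let $\mathcal X$ be the input space, $\mathcal Y=[n]$ the label set with $n\ge2$, and $\Delta$ the probability simplex in $\mathbb R^n$. A hypothesis $h\colon\mathcal X\times\mathcal Y\to\mathbb R$ predicts a label of largest score, with ties going to the highest index. We write $[u]_+=\max\{u,0\}$, and $t_\pm=(1\pm t)/2$ for $t\in[0,1]$.

For a loss $\ell$, let $\mathcal R_\ell(h)$ be the expected loss and $\mathcal R^*_\ell(\mathcal H)$ its infimum over $\mathcal H$. Let $\mathcal C_\ell(h,x)$ be the expected loss given $x$ and $\mathcal C^*_\ell(\mathcal H,x)$ its infimum over $\mathcal H$. The *minimizability gap* is $\mathcal M_\ell(\mathcal H)=\mathcal R^*_\ell(\mathcal H)-\mathbb E_x[\mathcal C^*_\ell(\mathcal H,x)]$. We set
$$
\mathcal E_\ell(h)=\mathcal R_\ell(h)-\mathcal R^*_\ell(\mathcal H)+\mathcal M_\ell(\mathcal H)=\mathbb E_x\big[\mathcal C_\ell(h,x)-\mathcal C^*_\ell(\mathcal H,x)\big],
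$$
and call the integrand the *conditional regret*.

**Comp-sum losses.** Put $q=\tau-1$ and $\rho(u)=(u^q-1)/q$, with $\rho=\log$ when $q=0$. The comp-sum loss is
$$
\ell_\tau(h,x,y)=-\rho\bigg(\frac{e^{h(x,y)}}{\sum_{y'}e^{h(x,y')}}\bigg).
$$
It is the sum-exponential loss for $\tau=0$, cross-entropy for $\tau=1$, generalized cross-entropy for $1<\tau<2$, and the mean absolute error for $\tau=2$. We abbreviate $\mathcal E_{\ell_\tau}$ to $\mathcal E_\tau$, and write $\mathcal E_{0-1}$ for the zero-one loss.

**Score ranges.** The *score set* at $x$ is $\mathcal H(x)=\{h(x,\cdot):h\in\mathcal H\}$. We say that $\mathcal H$ *has range* $\Lambda\in(0,\infty]$ if $\mathcal H(x)=[-\Lambda,\Lambda]^n$ for all $x$. For $\Lambda=\infty$ this means $\mathcal H(x)=\mathbb R^n$, which is the assumption "symmetric and complete" of Mao et al. (2023a). Throughout,
$$
\epsilon=e^{-2\Lambda},\qquad Z_k=k+(n-k)\epsilon,\qquad M=Z_2-1,\qquad \theta=\frac{M-1}{M+1}=\frac{n-2}{n-2+2e^{2\Lambda}}.
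$$

## 3. $\mathcal H$-Consistency Bounds for Bounded Scores

### 3.1. $\mathcal H$-Consistency Guarantees

We write $\operatorname{conv}f$ for the largest convex minorant of $f$ on $[0,1]$.

**Theorem 3.1 ($\mathcal H$-consistency bounds for every score range).** *Let $\mathcal H$ have range $\Lambda\in(0,\infty]$ and let $\tau\ge0$. For every distribution and every $h\in\mathcal H$, we have $\mathcal T(\mathcal E_{0-1}(h))\le\mathcal E_\tau(h)$. Equivalently,*
$$
\mathcal R_{\ell_{0-1}}(h)-\mathcal R^*_{\ell_{0-1}}(\mathcal H)\le\Gamma\big(\mathcal R_{\ell_\tau}(h)-\mathcal R^*_{\ell_\tau}(\mathcal H)+\mathcal M_{\ell_\tau}(\mathcal H)\big)-\mathcal M_{\ell_{0-1}}(\mathcal H),
$$
*where $\Gamma(v)=\max\{t\in[0,1]:\mathcal T(t)\le v\}$. The transformation $\mathcal T$ is as follows.*

*(a) For $0\le\tau\le3/2$, with $\theta'=(M-\epsilon^{2-\tau})/(M+\epsilon^{2-\tau})$,*
$$
\mathcal T(t)=\begin{cases}
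0& t\le\theta,\\[2pt]
\frac1q\Big[\Big((t_+M^{-q})^{\frac1{2-\tau}}+t_-^{\frac1{2-\tau}}\Big)^{2-\tau}-Z_2^{-q}\Big]&\theta<t\le\theta',\\[4pt]
t_+\rho(1/Z_1)+t_-\rho(\epsilon/Z_1)-\rho(1/Z_2)&t>\theta'.
\end{cases}
$$
*For cross-entropy, the middle line is read as $\frac{1+t}2\log\frac{1+t}{1+\theta}+\frac{1-t}2\log\frac{1-t}{1-\theta}$.*

*(b) For $3/2<\tau\le2$, $\mathcal T=\operatorname{conv}\min_{2\le k\le n}J_k$, where*
$$
J_k(t)=\frac1q\max_{|u|\le1}\bigg[\frac{t_++t_-u}{N_k(u)^q}-\frac1{Z_k^q}\bigg],
$$
$$
N_k(u)=1+(n-k)\epsilon+\max\big\{\epsilon,[u]_+^{1/q}\big\}+(k-2)\max\big\{\epsilon,\big[\tfrac{1+u}2\big]_+^{1/q}\big\}.
$$

*(c) For $\tau>2$, $\mathcal T=\operatorname{conv}\min_{1\le k\le n}J_k$, where*
$$
J_k(t)=\frac1q\min_{\substack{p\in\Delta\\p_2-p_1=t}}\ \max_{\emptyset\ne A\subseteq[n]}\big[W_p(A)-W_p([k])\big],\qquad W_p(A)=\frac{\epsilon^q+(1-\epsilon^q)\sum_{y\in A}p_y}{Z_{|A|}^q}.
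$$

The minimum in (c) is a linear program. By convexity and symmetry, $p$ can be taken constant on $\{3,\dots,k\}$ and on the remaining labels above $2$. This leaves at most two free parameters.

When $\Lambda=\infty$, we have $M=1$, $\theta=0$ and $\theta'=1$. Part (a) then gives the transformation of Mao et al. (2023a) for $\tau\le1$, and $(n/2)^{\tau-1}$ times their transformation for $1<\tau\le3/2$.

A single simple estimate covers all of $\tau\in[0,2]$:
$$
\mathcal T(t)\ge\frac{\tanh(\Lambda/2)}{16}\,[t-\theta]_+^2,\qquad\text{hence}\qquad\Gamma(v)\le\theta+4\sqrt{v\coth(\Lambda/2)}. \tag{1}
$$
It is derived in Appendix C.

The proof of Theorem 3.1 is pointwise in $x$, so it also applies when the range $\Lambda(x)$ varies. An example is the linear class with $\|w_y\|_2\le W$ and $|b_y|\le B$, for which $\Lambda(x)=W\|x\|_2+B$. For $\tau\le2$, (1) and the Cauchy–Schwarz inequality give
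$$
\mathcal E_{0-1}(h)\le\mathbb E_x\Big[\frac{n-2}{n-2+2e^{2\Lambda(x)}}\Big]+4\sqrt{\mathbb E_x\big[\coth(\Lambda(x)/2)\big]\,\mathcal E_\tau(h)}.
$$

Theorem 3.1 is proved in Appendix B. The argument for complete sets moves softmax mass between the predicted label and the best label, and leaves the others fixed. With bounded scores this move may leave the hypothesis set, because raising the largest softmax probability forces the smallest ones to rise too. Our proof accounts for this cost exactly, so nothing is lost.

**Theorem 3.2 (Tightness).** *Let $\mathcal H$ have range $\Lambda$ and let $\tau\ge0$.*

1. *If $\Psi$ is convex and non-decreasing, and $\Psi(\mathcal E_{0-1}(h))\le\mathcal E_\tau(h)$ for all distributions and all $h\in\mathcal H$, then $\Psi\le\mathcal T$.*
2. *If $\tau\le3/2$, then for each $t\in[0,1]$ there are a distribution supported on one input and an $h\in\mathcal H$ with $\mathcal E_{0-1}(h)=t$ and $\mathcal E_\tau(h)=\mathcal T(t)$. For $\Lambda=\infty$, the last equality holds up to an arbitrarily small error.*

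### 3.2. Learning Bounds

For finite $\Lambda$, the loss is at most $B_\tau=-\rho\big(1/(1+(n-1)e^{2\Lambda})\big)$. Let $\mathfrak R_m^\tau(\mathcal H)$ be the Rademacher complexity of the loss class.

**Corollary 3.3.** *Let $\mathcal H$ have finite range, and let $\hat h$ minimize the empirical $\ell_\tau$-loss over $\mathcal H$ on $m$ independent examples. With probability at least $1-\delta$,*
$$
\mathcal E_{0-1}(\hat h)\le\Gamma\Big(\mathcal M_{\ell_\tau}(\mathcal H)+4\mathfrak R^\tau_m(\mathcal H)+2B_\tau\sqrt{\tfrac{\log(2/\delta)}{2m}}\Big).
$$

Indeed, the last two terms bound the surrogate estimation error of $\hat h$, by the standard Rademacher argument used for Theorem 3.3 of Mao et al. (2023a). Theorem 3.1 then applies. Here $B_\tau$ is finite for cross-entropy, which it cannot be under completeness.

## 4. Comparison of Error Floors

The *error floor* of $\ell_\tau$ is $\Gamma(0)$, the largest zero-one regret compatible with zero surrogate regret.

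**Theorem 4.1 (Characterization of error floors).** *Let $\mathcal H$ have range $\Lambda$. Then*
$$
\Gamma(0)=\begin{cases}\dfrac{n-2}{n-2+2e^{2\Lambda}}&0\le\tau\le2,\\[10pt]
\Big[1-\dfrac{2\,(1-(Z_1/Z_2)^q)}{1-\epsilon^q}\Big]_+&\tau>2.\end{cases}
$$
*If $n\ge3$ and $\Lambda<\infty$, the floor vanishes exactly when $\tau\ge1+q^*$, where $q^*>1$ is the unique positive solution of*
$$
\Big(\frac{1+\epsilon^{q}}2\Big)^{1/q}=\frac{Z_1}{Z_2}.
$$
*For fixed finite $\Lambda$, $q^*\sim n\log2/(e^{2\Lambda}-1)$ as $n\to\infty$.*

The proof is in Appendix D. The four named losses of Section 2 thus share one floor. With $n=1000$ and $\Lambda=2$, it exceeds $0.9$. It is at most $\eta$ exactly when $e^{2\Lambda}\ge(n-2)(1-\eta)/(2\eta)$, so the range must grow like $\frac12\log n$.

**Example.** Take cross-entropy with $n=3$ and $e^{2\Lambda}=2$, and a single input with label probabilities $(0.6,0.4,0)$. The scores $(\Lambda,\Lambda,-\Lambda)$ have softmax $(0.4,0.4,0.2)$. The gradient of the risk there is $(-0.2,0,0.2)$, so by convexity these scores are optimal in the cube. They predict label $2$, with zero-one estimation error $0.2=\theta$.

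Both minimizability gaps vanish in this example, since there is only one input. The tie-breaking rule is not the cause either: lowering the first score slightly makes label $2$ the unique prediction, at an arbitrarily small surrogate cost. Hence no transformation that is positive on $(0,1]$ is valid for this hypothesis set.

## 5. Convex Score Sets

We now ask which ways of bounding the scores avoid the floor.

### 5.1. Definition

Let $S\subset\mathbb R^n$ be compact, convex and invariant under permutations of the coordinates. Assume that it contains a non-constant vector. A vector $g$ is *normal* to $S$ at $z\in S$ if $\langle g,z'-z\rangle\le0$ for all $z'\in S$.

**Definition 5.1.** The set $S$ is *smooth at ties* if, whenever $z\in S$ and $z_i=z_j=\max_yz_y$, every normal $g$ at $z$ with $\sum_yg_y=0$ satisfies $g_i=g_j$.

For $n\ge3$, the $\ell_d$-ball of radius $\Lambda$ is smooth at ties exactly when $1<d<\infty$. In that range, normals are multiples of $(\operatorname{sgn}(z_y)|z_y|^{d-1})_y$. The normal $e_2-e_3$ violates the condition at $(\Lambda,\Lambda,-\Lambda,\dots,-\Lambda)$ for $d=\infty$, and at $-\Lambda e_3$ for $d=1$.

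### 5.2. Guarantees Without a Floor

**Theorem 5.2 (Characterization of score sets).** *Let $\mathcal H(x)=S$ for all $x$, and let $0\le\tau<2$. The following are equivalent.*

1. *There is a non-decreasing concave $\Gamma_S$ with $\lim_{v\downarrow0}\Gamma_S(v)=0$ such that $\mathcal E_{0-1}(h)\le\Gamma_S(\mathcal E_\tau(h))$ for all distributions and all $h\in\mathcal H$.*
2. *$S$ is smooth at ties.*

*The second statement implies the first for every $\tau\ge0$.*

**Theorem 5.3 (Cross-entropy on norm balls).** *Let $2\le d<\infty$ and $0<\Lambda<\infty$, and let $\mathcal H(x)=\{z:\|z\|_d\le\Lambda\}$ for all $x$. Put $K_d=2^{1+1/d}(d-1)/\Lambda$. Then, for all distributions and all $h\in\mathcal H$,*
$$
\mathcal E_{0-1}(h)\le\sqrt{2(1+K_d)\,\mathcal E_1(h)}.
$$
*Among constants valid for all $n$, $2(1+K_d)$ is optimal within a factor of $3$.*

Both theorems are proved in Appendix E.

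## 6. Discussion

**Choice of constraint.** With a separate bound $\Lambda$ on each score, the floor of cross-entropy tends to $1$ as $n$ grows. With a Euclidean bound $\Lambda$ on the score vector, there is no floor and the guarantee does not depend on $n$. For linear models, these two score sets arise from a norm constraint on each class and from a Frobenius norm constraint. Changing $\tau$ within $[0,2]$ leaves the floor unchanged.

**Future work.** For $\tau>3/2$, our transformation is exact, but it is an envelope of low-dimensional optimization problems and not a closed form. We have not determined the largest $\tau$ for which formula (a) remains valid. Exact transformations for balls, and for non-convex score sets such as quantized scores, are also left open.

## 7. Conclusion

We removed the completeness assumption from the $\mathcal H$-consistency bounds for comp-sum losses, and obtained the optimal bound for every loss parameter, number of classes and score range. With three or more classes, bounding each score separately creates an error floor for all $\tau\le2$. Score sets that are smooth at ties have none.

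## Appendix A. Related work

**Consistency guarantees.** The reduction to a pointwise inequality, followed by convexification, is due to Bartlett et al. (2006) and Steinwart (2007). Awasthi et al. (2022a,b) developed it for restricted hypothesis sets. Ávila Pires and Szepesvári (2016) computed multi-class calibration functions, including one for unrestricted cross-entropy. The closest work to ours is Mao et al. (2023a), whose two-label distribution we reuse for tightness. Later papers study the growth rate of the bounds for complete sets and refinements under low noise (Mao et al., 2024a,b).

**Restricted scores.** Awasthi et al. (2022a) obtained tight bounds for bounded binary classes, where there is no floor. Zheng et al. (2023) treat bounded linear multi-class models. They assume that the conditional probabilities at each input differ by at most $(e^{2B}-1)/(e^{2B}+n-1)$, where $B$ bounds the biases.

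Mao et al. (2023b) state bounds for bounded scores with no such assumption and no floor; see also Zhong (2025, Section 4.3.2). The example in Section 4 shows that a floor, or a restriction on the distribution, is needed when $n\ge3$. Our proofs use none of those statements.

Osokin et al. (2017) study calibration with scores confined to a subspace, and introduce consistency up to a given level, a notion close to our floor. The proof of Theorem 5.3 uses the known principle that smoothness gives a quadratic calibration function (see Nowak-Vila et al., 2019). We apply it to a Lagrangian.

## Appendix B. Proofs of the bounds (Theorem 3.1) and tightness (Theorem 3.2)

Fix an input, and let $p\in\Delta$ be its vector of label probabilities. The softmax image of the score set is
$$
Q=\{s\in\Delta:\min_ys_y\ge\epsilon\max_ys_y\},
$$
or the set of positive vectors of $Q$ when $\epsilon=0$. In both cases, a hypothesis with softmax vector $s$ has surrogate conditional regret
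$$
D(s,p)=\sup_{s'\in Q}\sum_yp_y\big(\rho(s'_y)-\rho(s_y)\big),
$$
where terms with $p_y=0$ are omitted. Its zero-one conditional regret is $\max_yp_y$ minus the probability of the predicted label.

We will see that $\mathcal T$ is convex, continuous and non-negative, with $\mathcal T(0)=0$. By Jensen's inequality and a relabeling, it therefore suffices to prove, for positive $s\in Q$, that
$$
D(s,p)\ge\mathcal T(t)\quad\text{whenever}\quad s_1=\max_ys_y,\quad p_2=\max_yp_y,\quad t=p_2-p_1. \tag{2}
$$

We use the following notation:

- $F=\{s\in Q:s_1=s_2=\max_ys_y\}$;
- $\sigma^k=(1,\dots,1,\epsilon,\dots,\epsilon)/Z_k$, with $k$ ones;
- $p^t=(t_-,t_+,0,\dots,0)$ and $\chi=e_2-e_1$;
- $f_w(t)=t_+\rho\big(\frac1{M+w}\big)+t_-\rho\big(\frac w{M+w}\big)-\rho\big(\frac1{M+1}\big)$ and $\mathcal B(t)=\sup_{\epsilon<w\le1}f_w(t)$.

### B.1. Three lemmas

**Lemma B.1.** *For every $\tau$, $D(\sigma^2,p^t)=\mathcal B(t)$. For $\tau\le2$, $\mathcal B$ vanishes on $[0,\theta]$. For $\tau<2$, it is given by formula (a). For $\tau>2$,*
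$$
q\mathcal B(t)=\big[(t_++t_-\epsilon^q)Z_1^{-q}-Z_2^{-q}\big]_+.
$$

*Proof.* Given $s'\in Q$, permute it so that $s_2'\ge s_1'\ge s'_y$ for $y\ge3$. Then lower each $s'_y$, $y\ge3$, to $\epsilon s_2'$ and renormalize. Neither step decreases $\sum_yp^t_y\rho(s'_y)$. The result has the form $(w,1,\epsilon,\dots,\epsilon)/(M+w)$, which proves the first claim.

The derivative of $f_w(t)$ in $w$ has the sign of $Mt_--t_+w^{1-q}$. If $q\le1$ and $t\le\theta$, this is non-negative, so the supremum is $f_1(t)=0$. If $q<1$, the optimal $w$ is $(Mt_-/t_+)^{1/(1-q)}$ truncated to $[\epsilon,1]$. Substituting it gives (a). If $q>1$, $f_w(t)$ is convex in $w/(M+w)$, so the supremum is at an endpoint. ∎

**Lemma B.2.** *For $q\le1$, it suffices to prove (2) for $s\in F$.*

*Proof.* Swap $s_2$ with the largest of $s_2,\dots,s_n$. Then replace $s_1$ and $s_2$ by their mean. The result lies in $F$. The swap does not increase $D$, since $p_2$ is maximal. Neither does the averaging, since
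$$
p_1\rho(s_1)+p_2\rho(s_2)\le\tfrac{p_1+p_2}2\big(\rho(s_1)+\rho(s_2)\big)\le(p_1+p_2)\,\rho\big(\tfrac{s_1+s_2}2\big).\qquad∎
$$

For $q>0$, we write $r=1/q$.

**Lemma B.3.** *Let $0<q\le1$, $s\in F$ and $0\le c\le\lambda$. Put*
$$
v_y=[s_y^q+\lambda\chi_y-c]_+^r,\qquad K(s)=\sum_y\max\{v_y,\epsilon v_2\}.
$$
*Then $qD(s,p)\ge\lambda(p_2-p_1)-c$ for all $p\in\Delta$ if and only if $K(s)\le1$.*

*Proof.* The first condition says that
$$
\min_{p\in\Delta}\max_{s'\in Q}\sum_yp_y\big((s_y')^q-s_y^q-\lambda\chi_y+c\big)\ge0.
$$
The sum is continuous, linear in $p$ and concave in $s'$. By the minimax theorem, the condition holds exactly when some $s'\in Q$ satisfies $s'\ge v$ coordinatewise.

Such an $s'$ also satisfies $s'_y\ge\epsilon s'_2\ge\epsilon v_2$, so $K(s)\le1$. Conversely, suppose $K(s)\le1$. Since $v_2=\max_yv_y>0$, the vector $s'_y=\max\{v_y,\epsilon v_2\}/K(s)$ lies in $Q$ and dominates $v$. ∎

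### B.2. Proof of Theorem 3.1(a)

By Lemma B.1, $\mathcal T=\mathcal B$, a supremum of affine functions. Fix $w\in(\epsilon,1]$ and $s\in F$. We must show that $D(s,p)\ge f_w(t)$.

Put $a=s_1=s_2$ and $a_*=1/Z_2$. Since $s_y\ge\epsilon a$ for all $y$, we have $a\le a_*$. Set
$$
\xi_+=\frac{M+1}{M+w}\ge1,\qquad\xi_-=w\xi_+,\qquad d_\pm=a_*^q\rho(\xi_\pm).
$$
The identity $\rho(a\xi)-\rho(a)=a^q\rho(\xi)$ gives $f_w(t)=t_+d_++t_-d_-$. Also $M\xi_++\xi_-=M+1$. Hence $\xi_++\xi_-\le2$, and $d_++d_-\le0$ by concavity of $\rho$.

**Case $q\le0$.** Let $\nu=(a_*/a)^q\le1$, and define
$$
s_1'=a(1-\nu+\nu\xi_-),\qquad s_2'=a(1-\nu+\nu\xi_+),\qquad s_y'=s_y+\epsilon(s_2'-a)\quad(y\ge3).
$$
These numbers sum to $1$ and lie in $[\epsilon s_2',s_2']$, so $s'\in Q$. By concavity, $\rho(s_2')-\rho(a)\ge a^q\nu\rho(\xi_+)=d_+$, and likewise $\rho(s_1')-\rho(a)\ge d_-$. The other coordinates have not decreased. Therefore
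$$
D(s,p)\ge p_2d_++p_1d_-=f_w(t)-\tfrac12(1-p_1-p_2)(d_++d_-)\ge f_w(t).
$$

**Case $0<q\le1/2$.** Here $r\ge2$. Define $\lambda$ and $c$ by $\pm\lambda-c=qd_\pm$. Then $0\le c\le\lambda$ and $\lambda t-c=qf_w(t)$. By Lemma B.3, it suffices to show that $K(s)\le1$.

Put $X_\pm=\xi_\pm^q$ and $X_0=(X_++X_-)/2\le1$. For $0<\alpha\le a_*$ and $i\in\{+,0,-\}$, let
$$
\phi_i(\alpha)=\big[1+(a_*/\alpha)^q(X_i-1)\big]_+,\qquad g_\pm(\alpha)=\alpha\,\phi_\pm(\alpha)^r=[\alpha^q\pm\lambda-c]_+^r.
$$
The function $\phi_+\ge1$ is non-increasing, and $\phi_0\le1$ is non-decreasing. We have $g_\pm'=\phi_\pm^{r-1}$ and $g_\pm(a_*)=a_*\xi_\pm$. In the notation of Lemma B.3, $v_2=g_+(a)$, $v_1=g_-(a)$, and $v_y\le s_y\phi_0(a)^r$ for $y\ge3$.

Define
$$
\kappa(\eta)=(1+\eta)\phi_0(a)^r-\eta\,\phi_+(a)^r,\qquad L=1-a/a_*=\sum_{y\ge3}(s_y-\epsilon a).
$$
The function $\kappa$ is affine and non-increasing. For $s_y\in[\epsilon a,a]$,
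$$
s_y\phi_0(a)^r\le\epsilon v_2+(s_y-\epsilon a)\kappa(\epsilon).
$$
Indeed, both sides are affine in $s_y$. At the two endpoints, the right side exceeds the left by $\epsilon a$ and $\epsilon^2a$ times $\phi_+(a)^r-\phi_0(a)^r\ge0$. Summing over $y\ge3$ gives
$$
K(s)\le Mv_2+\max\{v_1,\epsilon v_2\}+L[\kappa(\epsilon)]_+ .
$$
If $\kappa(\epsilon)\le0$, the monotonicity of $g_\pm$ and $\epsilon\xi_+\le\xi_-$ give $K(s)\le a_*(M\xi_++\xi_-)=1$. Otherwise, it suffices to prove
$$
Mv_2+v_1+L\kappa(0)\le1, \tag{3}
$$
$$
(M+w)v_2+L\kappa(w)\le1. \tag{4}
$$
When $v_1\ge\epsilon v_2$, we use (3). When $v_1<\epsilon v_2$, we average (3) and (4) with weights $1-\epsilon/w$ and $\epsilon/w$.

*Proof of (3).* Since $r\ge2$, the map $u\mapsto[u]_+^{r-1}$ is convex, so $\phi_+^{r-1}+\phi_-^{r-1}\ge2\phi_0^{r-1}$. On $[a,a_*]$, we thus have
$$
Mg_+'+g_-'\ge(M+1)\phi_0^{r-1}\ge(M+1)\phi_0(a)^r.
$$
Integrating from $a$ to $a_*$ gives $1-Mv_2-v_1\ge L\kappa(0)$.

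*Proof of (4).* On $[a,a_*]$, we have $g_+'\ge X_+^{r-1}$. Since $g_+(a_*)=a_*X_+^r=1/(M+w)$, integration gives $(M+w)v_2\le1-L/X_+$. It remains to show that $\kappa(w)\le1/X_+$.

Put $b=\sqrt w$ and $N=(1+w)/2\ge b$. Then $\xi_+\le1/N$, because $M\ge1$. Since $q\le1/2$, the power mean inequality gives
$$
X_0^r=\xi_+\Big(\frac{1+w^q}2\Big)^{1/q}\le\xi_+\Big(\frac{1+b}2\Big)^2=\xi_+\frac{N+b}2.
$$
Consequently,
$$
\kappa(w)\le2NX_0^r-w\xi_+\le\xi_+\big(N(N+b)-b^2\big)\le N+\frac{b(N-b)}N=N+\frac{b(1-b)^2}{1+b^2}.
$$
We have $5b(1-b)\le1+b$, since $5b^2-4b+1>0$. So the last fraction is at most $(1-b^2)/5=\frac25(1-N)$. Since $\sqrt N\ge2/3$,
$$
\tfrac25(1-N)\le\frac{\sqrt N}{1+\sqrt N}(1-N)=\sqrt N-N.
$$
Hence $\kappa(w)\le\sqrt N\le N^q\le1/X_+$. ∎

### B.3. Proof of Theorem 3.1(b) and (c)

Let $q>1/2$. The function $D$ is continuous on $Q\times\Delta$ and convex in $p$. Define
$$
J_k(t)=\min\{D(\sigma^k,p):p\in\Delta,\ p_2-p_1=t\},\qquad|t|\le1. \tag{5}
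$$
This function is non-negative, convex and lower semicontinuous on an interval, hence continuous. It is even when $k\ge2$. We will prove (2) with this definition of $J_k$, and check that it agrees with the formulas in the theorem.

**Case $q>1$.** For non-empty $A\subseteq[n]$, let $\sigma^A\in Q$ be proportional to $1$ on $A$ and to $\epsilon$ elsewhere. If $s\in Q$, then $s/\max_ys_y$ lies in the cube $[\epsilon,1]^n$. Decomposing it into vertices shows that $s$ is a convex combination of vectors $\sigma^A$, where each $A$ contains all labels at which $s$ is maximal.

The map $s\mapsto\sum_yp_ys_y^q$ is convex and equals $W_p(A)$ at $\sigma^A$. So (5) agrees with formula (c). Taking $p$ uniform shows that $\min_kJ_k(0)=0$.

In the setting of (2), the same convexity gives $D(s,p)\ge D(\sigma^A,p)$ for some $A\ni1$. Relabel so that $p_2\ge p_3\ge\dots\ge p_n$, and let $k=|A|$. Then
$$
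D(\sigma^A,p)\ge D(\sigma^k,p)\ge J_k(t)\ge\mathcal T(t).
$$

**Case $1/2<q\le1$.** For $q<1$, the map $s\mapsto\sum_yp_ys_y^q$ is concave, and the argument above fails. The worst case is nevertheless still a vertex.

**Lemma B.4.** *Let $1/2<q\le1$ and $\lambda\ge0$. The maximum*
$$
c=\max_{s\in F,\ p\in\Delta}\big[\lambda(p_2-p_1)-qD(s,p)\big]
$$
*is attained with $s=\sigma^k$ for some $k\ge2$.*

*Proof.* For $q=1$, the objective is affine in $s$, and the vertex decomposition applies. Let $q<1$, so that $1<r<2$. Uniform $s$ and $p$ give the value $0$, so $0\le c\le\lambda$. If $c=0$, take $k=n$.

Suppose $c>0$, and let $s$ be part of a maximizing pair. By Lemma B.3, $K\le1$ on $F$. Moreover $K(s)=1$, since otherwise that lemma would apply at $s$ with a smaller $c$.

Put $a=s_1$, and suppose that some coordinate $b=s_j$ satisfies $\epsilon a<b<a$. Then $j\ge3$ and $b<1/3$. Consider the path
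$$
s_y(\zeta)=\zeta s_y\quad(y\ne j),\qquad s_j(\zeta)=1-\zeta(1-b),
$$
which stays in $F$ for $\zeta$ near $1$. Let $I=\{y:v_y>\epsilon v_2\}$, evaluated at $\zeta=1$, and note that $2\in I$. Put $\mu_2=1+\epsilon(n-|I|)$, and $\mu_y=1$ for the other $y\in I$. Then
$$
G(\zeta)=\sum_{y\in I}\mu_yv_y(\zeta)\le K(s(\zeta))\le1,\qquad G(1)=1.
$$
For $y\in I$, both $s_y$ and $v_y$ are positive, so $G$ is smooth near $1$. Thus $G'(1)=0$ and $G''(1)\le0$.

For $y\in I$, write $\phi_y=(v_y/s_y)^q$. Direct differentiation gives
$$
\frac{dv_y}{ds_y}=\phi_y^{r-1},\qquad\frac{d^2v_y}{ds_y^2}=(1-q)\frac{\phi_y^{r-2}-\phi_y^{r-1}}{s_y}.
$$
Let $S_i=\sum_{y\in I\setminus\{j\}}\mu_ys_y\phi_y^{r-i}>0$ for $i=0,1,2$. If $j\notin I$, then $G'(1)=S_1>0$, which is impossible. So $j\in I$, and $\phi=\phi_j$ lies in $(0,1)$ because $c>0$. The equations $G(1)=1$ and $G'(1)=0$ read
$$
S_0=1-b\phi^r,\qquad S_1=(1-b)\phi^{r-1}.
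$$
By the Cauchy–Schwarz inequality, $S_2\ge S_1^2/S_0$. Therefore
$$
\frac{G''(1)}{1-q}=S_2-S_1+\frac{(1-b)^2}b\phi^{r-2}(1-\phi)\ge(1-b)\phi^{r-2}\bigg[\frac{1-\phi}b-\frac{1-\phi^r}{1-b\phi^r}\bigg].
$$
The first fraction in the bracket exceeds $3(1-\phi)$. The second is at most $3(1-\phi)$, since $1-\phi^r\le2(1-\phi)$ and $1-b\phi^r\ge2/3$. So $G''(1)>0$, a contradiction.

Every coordinate of $s$ is thus $a$ or $\epsilon a$. Permuting the labels $3,\dots,n$ gives $s=\sigma^k$. ∎

If $p$ is uniform on $[k]$, concavity and symmetry show that $\sigma^k$ is optimal in $Q$. Hence $J_k(0)=0$ for $k\ge2$. It follows that $q\mathcal T$ is the supremum of its affine minorants $\lambda t-c'$ with $\lambda\ge0$.

By evenness, each such minorant lies below every $qJ_k$, $k\ge2$, on all of $[-1,1]$. Lemma B.4 then gives $qD(s,p)\ge\lambda(p_2-p_1)-c'$ on $F\times\Delta$. Taking the supremum and using Lemma B.2 proves (2).

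It remains to identify (5) with formula (b). The supporting lines $\lambda t-c$ of $qJ_k$ at points of $(0,1)$ satisfy $0\le c\le\lambda$, because $J_k\ge0=J_k(0)$. By Lemma B.3 and continuity, for $t\in[0,1]$,
$$
qJ_k(t)=\sup\{\lambda t-c:\ 0\le c\le\lambda,\ K(\sigma^k)\le1\}.
$$
Substitute $A=Z_k^{-q}+\lambda-c>0$ and $Au=Z_k^{-q}-\lambda-c$, so that $u\le1$. Each label $y>k$ has $v_y\le\epsilon/Z_k\le\epsilon v_2$. Hence
$$
K(\sigma^k)=A^rN_k(u),\qquad\lambda t-c=A(t_++t_-u)-Z_k^{-q}.
$$
This bounds (5) above by formula (b). Here we use that $u=1$ gives the value $0$ in (b), and that $N_k$ is constant for $u\le-1$.

Conversely, given $|u|\le1$, take $A=N_k(u)^{-q}$. Convexity and monotonicity of $[\,\cdot\,]_+^r$ give
$$
Z_k\big(\tfrac{1+u}2\big)^r\le N_k(u)\le Z_k.
$$
These two inequalities say that $0\le c\le\lambda$. So the pair $(\lambda,c)$ is feasible, and the two expressions agree. ∎

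### B.4. Proof of Theorem 3.2

For finite $\Lambda$, the vector $\sigma^k$ is the softmax of $k$ scores equal to $\Lambda$ followed by $n-k$ scores equal to $-\Lambda$. These scores predict label $k$. Given $p$, concentrate the distribution on one input, with the label probabilities obtained by swapping $p_1$ and $p_k$. Then
$$
\mathcal E_\tau(h)=D(\sigma^k,p),\qquad\mathcal E_{0-1}(h)=\max_yp_y-p_1\ge p_2-p_1.
$$
For $\Lambda=\infty$, let the last $n-k$ scores tend to $-\infty$. The first equality then holds in the limit.

For $\tau\le3/2$, take $k=2$ and $p=p^t$. Lemma B.1 gives both claims. For $\tau>3/2$, take a minimizer $p$ in (5). This gives $\Psi\le J_k$ for each $k$, and the convexity of $\Psi$ gives $\Psi\le\mathcal T$. ∎

## Appendix C. Approximations of $\mathcal T$ and $\Gamma$

We prove (1). Let $g_0=t-\theta>0$ and $\beta_0=\tanh(\Lambda/2)=(1-\sqrt\epsilon)/(1+\sqrt\epsilon)$. Note that $1-\theta=2/Z_2$ and $\beta_0\le1-\epsilon$.

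**Case $\tau\le3/2$.** Put $\bar t=g_0/(1-\theta)$, so that $t_+=(M+\bar t)/Z_2$ and $t_-=(1-\bar t)/Z_2$. In the notation of Appendix B.2, choose
$$
\xi_-=1-\beta,\qquad\xi_+=1+\frac\beta M,\qquad\beta=\frac{(1-\epsilon)M}{Z_1}\cdot\frac{\bar t}2\le\frac{\bar t}2.
$$
Then $w=\xi_-/\xi_+$ lies in $(\epsilon,1]$. Since $q\ge-1$, we have $\rho(\xi)\ge1-1/\xi$. Hence
$$
f_w(t)\ge Z_2^{-q}\frac{\beta(\bar t-\beta)}{(M+\beta)(1-\beta)}\ge\frac{(1-\epsilon)\bar t^2}{4Z_1Z_2^q}=\frac{(1-\epsilon)Z_2^{2-q}}{16Z_1}\,g_0^2\ge\frac{\beta_0g_0^2}{16}.
$$

**Case $3/2<\tau\le2$.** The lower bound in (1) is convex, so it suffices to prove it for each $qJ_k\le J_k$.

Suppose first that $Z_k^{-q}<g_0/4$. Take $u=-1$ in (b). Since $tZ_1^{-q}\ge t/Z_2\ge g_0/2$,
$$
qJ_k(t)\ge tZ_1^{-q}-Z_k^{-q}\ge g_0/4.
$$

Suppose now that $Z_k^{-q}\ge g_0/4$. Let $\Xi$ take the values $1,-1,0$ with probabilities proportional to $1+(n-k)\epsilon$, $1$ and $k-2$. Its mean is $\theta_k=1-k/Z_k\le\theta$, and its variance is $V=2/Z_k+\theta_k(1-\theta_k)$. Put $g=t-\theta_k$ and $\omega=(1-\theta_k)/(1-\theta)\ge1$. Then
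$$
g\ge\omega g_0,\qquad Z_kV\le2+Z_2(1-\theta_k)=2+2\omega\le4\omega.
$$
Take $\beta=\min\{\beta_0,g/V\}$ and $u=(1-\beta)/(1+\beta)\ge\sqrt\epsilon$. Both maxima in $N_k(u)$ equal their second arguments, so
$$
qJ_k(t)\ge Z_k^{-q}\Big[\frac{1+t\beta}{\|1+\beta\Xi\|_{L^r}}-1\Big].
$$
Since $r\le2$,
$$
\|1+\beta\Xi\|_{L^r}\le\sqrt{(1+\theta_k\beta)^2+V\beta^2}\le1+\theta_k\beta+\tfrac12V\beta^2\le1+t\beta-\tfrac12g\beta.
$$
Thus $qJ_k(t)\ge Z_k^{-q}g\beta/4$. If $\beta=\beta_0$, this is at least $\beta_0g_0^2/16$. If $\beta=g/V$, it is at least $g^2/(4Z_kV)\ge g_0^2/16$. ∎

## Appendix D. Characterization of error floors (proof of Theorem 4.1)

For $\tau\le2$, we have $\mathcal T\le\mathcal B$, which vanishes on $[0,\theta]$ by Lemma B.1. By (1), $\mathcal T$ is positive beyond $\theta$.

Let $q>1$. The functions $J_k$ are continuous and non-negative, so the largest zero of $\mathcal T$ is the largest zero of $\min_kJ_k$. Put $\gamma_k=1-(Z_{k-1}/Z_k)^q$.

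Suppose that $J_k(t)=0$ for some $t>0$, and let $p$ be a minimizer in (5). Then $k\ge2$, since $W_p(\{2\})>W_p(\{1\})$. Let $P=\sum_{y\le k}p_y$ and $U=\epsilon^q+(1-\epsilon^q)P\in[P,1]$. For each $y\le k$, the inequality $W_p([k]\setminus\{y\})\le W_p([k])$ gives $p_y\ge U\gamma_k/(1-\epsilon^q)$. Hence
$$
0<t\le P-k\min_{y\le k}p_y\le U\Big(1-\frac{k\gamma_k}{1-\epsilon^q}\Big)\le1-\frac{k\gamma_k}{1-\epsilon^q}.
$$
With $z_k=(1-\epsilon)/Z_k$, write
$$
k\gamma_k=(kz_k)\cdot\frac{1-(1-z_k)^q}{z_k}.
$$
The first factor is non-decreasing in $k$. So is the second, because $z_k$ decreases and $z\mapsto1-(1-z)^q$ is concave. Therefore $t\le1-2\gamma_2/(1-\epsilon^q)$. Conversely, for every $t\ge0$ satisfying this inequality, Lemma B.1 gives $J_2(t)\le\mathcal B(t)=0$. This proves the formula.

The floor therefore vanishes exactly when $Z_1/Z_2\le((1+\epsilon^q)/2)^{1/q}$. As $q$ runs from $1$ to $\infty$, this power mean increases strictly from $(1+\epsilon)/2$ to $1$. For $n\ge3$ and $\epsilon>0$, the ratio $Z_1/Z_2=(M+\epsilon)/(M+1)$ lies strictly between these limits. This gives the threshold $q^*$.

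As $n\to\infty$, the ratio tends to $1$. Hence $q^*\to\infty$ and $q^*\log(Z_2/Z_1)\to\log2$. The asymptotic formula follows from $\log(Z_2/Z_1)\sim(1-\epsilon)/(n\epsilon)$. ∎

## Appendix E. Convex score sets (proofs of Theorems 5.2 and 5.3)

For a score vector $z$ with softmax $s$, let $C(z,p)=-\sum_yp_y\rho(s_y)$. Then
$$
-\frac{\partial C}{\partial z_j}=p_js_j^q-s_j\sum_yp_ys_y^q. \tag{6}
$$
Average a non-constant vector of $S$ over the permutations that fix one of its maximal coordinates. The result lies in $S$ and has a unique maximum. So every label can be predicted, and the zero-one conditional regret has the same form as in Appendix B.

**Proof of Theorem 5.2.** Suppose that $S$ is smooth at ties. Let $z$ minimize $C(\cdot,p)$ on $S$, let $z_j=\max_yz_y$, and suppose that $p_i>p_j$. Then $z_i=z_j$, since otherwise swapping these scores would lower $C$. The vector $g=-\nabla C(z,p)$ is normal to $S$ at $z$. By (6), it sums to zero, and $g_i-g_j=(p_i-p_j)s_j^q>0$. This contradicts Definition 5.1.

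For $\eta\in(0,1]$, consider the compact set of triples $(z,p,j)$ with $z\in S$, $z_j=\max_yz_y$ and $\max_yp_y-p_j\ge\eta$. On this set the surrogate conditional regret is continuous and positive, so it has a minimum $m_\eta>0$. Hence $\mathcal E_{0-1}(h)\le\eta+\mathcal E_\tau(h)/m_\eta$. The function $\Gamma_S(v)=\inf_\eta(\eta+v/m_\eta)$ has the required properties. This argument holds for every $\tau$.

Conversely, let $\tau<2$, and let $z,g,i,j$ violate Definition 5.1, with $g_i>g_j$. For small $\mu\ge0$, define $\pi^\mu\in\Delta$ by
$$
\pi_y^\mu\propto(s_y+\mu g_y)s_y^{-q}.
$$
For $\mu>0$, we have $\pi^\mu_i>\pi^\mu_j$. By (6), $-\nabla C(z,\pi^\mu)$ is a positive multiple of $g$. We claim that $z$ minimizes $C(\cdot,\pi^\mu)$ on $S$ when $\mu$ is small.

Work modulo constant vectors, so that the softmax is a diffeomorphism onto the open simplex. The function $s'\mapsto-\sum_y\pi^0_y\rho(s'_y)$ has positive definite Hessian, since $q<1$, and is critical on the simplex at $s$. So $z$ is the unique minimizer of $C(\cdot,\pi^0)$, and the Hessian there is positive definite.

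By continuity and compactness, there is an open ball $O$ around $z$ with two properties for all small $\mu$. First, $C(\cdot,\pi^\mu)$ is convex on $O$. Second, it exceeds $C(z,\pi^\mu)$ on $S\setminus O$. Since $g$ is normal at $z$, convexity makes $z$ optimal on $S\cap O$. The claim follows.

Finally, swap the probabilities of $j$ and of the label predicted by $z$. These two labels have equal scores, so $z$ remains optimal. On a single input, we obtain $\mathcal E_\tau(h)=0<\mathcal E_{0-1}(h)$. ∎

**Proof of Theorem 5.3.** Here $C(z,p)=\log\sum_ye^{z_y}-\langle p,z\rangle$. Let $\Omega(z)=\frac12\|z\|_d^2$ and $d'=d/(d-1)$. We use the uniform smoothness of $\ell_d$ for $d\ge2$ (Ball et al., 1994), in the form
$$
\Omega(z+u)\le\Omega(z)+\langle\nabla\Omega(z),u\rangle+\tfrac{d-1}2\|u\|_d^2.
$$
Let $z^*$ minimize $C(\cdot,p)$ on the ball, and let $s^*$ be its softmax. By Lagrange duality, there is $\mu\ge0$ such that $z^*$ minimizes
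$$
\mathcal L=C(\cdot,p)+\mu(\Omega-\Lambda^2/2)
$$
on $\mathbb R^n$, with $\mathcal L(z^*)=C(z^*,p)$. If $\mu>0$, then $p-s^*=\mu\nabla\Omega(z^*)$ and $\|\nabla\Omega(z^*)\|_{d'}=\|z^*\|_d=\Lambda$. Since $\|p-s^*\|_{d'}^{d'}\le2$, we get $\mu\le2^{1/d'}/\Lambda$.

Let $z$ lie in the ball, with $z_1\ge z_2$, and let $t=p_2-p_1\ge0$. The softmax and $\nabla\Omega$ preserve the order of coordinates, so $\langle\nabla\mathcal L(z),\chi\rangle\le-t$. The second derivative of $C$ along $\chi$ is the variance of a variable with values in $[-1,1]$, so it is at most $1$. Also $\mu(d-1)\|\chi\|_d^2\le K_d$. For $\lambda\ge0$, we obtain
$$
C(z,p)-C(z^*,p)\ge\mathcal L(z)-\mathcal L(z+\lambda\chi)\ge\lambda t-\tfrac12(1+K_d)\lambda^2.
$$
The choice $\lambda=t/(1+K_d)$ and Jensen's inequality give the bound.

Now suppose that $\mathcal E_{0-1}(h)^2\le c\,\mathcal E_1(h)$ holds for all $n$. Take $n=2$, label probabilities $p^t$, and scores tending to $0$ that predict label $1$. For small $t$, the surrogate regret tends to $t^2/2+O(t^4)$. Hence $c\ge2$.

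Next let $n\to\infty$. On the ball, $\frac1n\sum_y|e^{z_y}-1|\le\Lambda e^\Lambda n^{-1/d}$, so $\log\sum_ye^{z_y}-\log n\to0$ uniformly. Take $p=p^t$ and $z=2^{-1/d}\Lambda(1,1,0,\dots,0)$, which is a limit of scores in the ball that predict label $1$. Its surrogate regret tends to
$$
\Lambda\big(\|p^t\|_{d'}-2^{-1/d}\big)=t^2/K_d+O(t^4).
$$
Hence $c\ge K_d$. Finally, $2(1+K_d)\le3\max\{2,K_d\}\le3c$. ∎
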